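# An elementary proof of asymptotic normality for weighted estimators of the coefficient of tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the limit theorem of Goegebeur & Guillou (2013) for rank-based weighted estimators of the coefficient of tail dependence $\eta$. As in that theorem, $\eta<1$, the joint tail satisfies a second order condition with parameter $\tau>0$, and the kernel and the intermediate sequence obey growth conditions. A deterministic inequality between order statistics removes the ranks, leaving a weighted sum of independent exponential variables. No empirical process or functional delta method is used, and the second order condition is needed only on the diagonal. For unit Pareto margins the theorem is obtained in full. For unit Fréchet margins it holds after an explicit recentring, which is unnecessary when $\tau<1$ but cannot be omitted in general.

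**Keywords:** coefficient of tail dependence, order statistics, ranks, Rényi representation, second order condition.

**Running title:** An elementary proof for tail dependence

## 1 Introduction

Many bivariate distributions have asymptotically independent extremes, and a substantial literature deals with measuring the dependence that remains at high but finite levels. See, among others, Ledford & Tawn (1996), Peng (1999), Draisma *et al.* (2004) and Lalancette *et al.* (2021).

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with continuous marginal distribution functions $F_X$ and $F_Y$. In the model of Ledford & Tawn (1996), the function
$$q(t):=\mathbb P(1-F_X(X)<t,\ 1-F_Y(Y)<t)$$
varies regularly at zero with index $1/\eta$, where $\eta$ is the coefficient of tail dependence. If the margins were known, estimating $\eta$ would be a univariate tail index problem. The estimator of Hill (1975) and its kernel versions (Csörgő *et al.*, 1985) could then be analysed through the exponential representation of Rényi (1953), as in Beirlant *et al.* (2002). In practice the margins are replaced by ranks, and the resulting observations are no longer independent.

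Draisma *et al.* (2004) dealt with this by means of tail empirical processes, from which they derived a weighted Brownian approximation of the rank-based tail quantile function. Goegebeur & Guillou (2013, Theorem 1) added a bias term to that approximation and applied the functional delta method, obtaining the limit law of a class of kernel estimators for $\eta<1$ and $\tau>0$. Israelsson *et al.* (2021) also proceed by approximating and inverting a tail empirical process. They further show that shifting the Fréchet scores by $1/2$ reconciles the Fréchet and Pareto standardizations. Lalancette *et al.* (2021) showed, for a rank-based estimator of the limiting joint tail function, that differentiability assumptions on this function can be dropped.

In this paper we prove the theorem of Goegebeur & Guillou without any limit theorem for processes. The main observation, Lemma 1, is that on the uniform scale each order statistic of the unobservable componentwise maxima lies between two marginal order statistics, whose common index is the corresponding order statistic of the maximal ranks. The effect of ranking is thus controlled one margin at a time, and the classical univariate argument applies. Expressing ranks through marginal order statistics is a standard device (e.g. Drees & Huang, 1998), and monotonicity of order statistics has been used for Hill estimators with perturbed data (e.g. Pere *et al.*, 2023). Our contribution is to combine these two ideas so that they replace the process approximation altogether.

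Section 2 states the theorem for unit Pareto margins. Section 3 treats unit Fréchet margins, which Goegebeur & Guillou present as an interchangeable choice. For these the statement is false in general, and we determine exactly when it holds. Section 4 concludes, and complete proofs are given in the appendix.

## 2 The functional estimator for $\eta$

Write $R(X_i)$ and $R(Y_i)$ for the ranks within the two marginal samples. With unit Pareto margins one uses
$$Z_i:=\min\left\{\frac{n+1}{n+1-R(X_i)},\ \frac{n+1}{n+1-R(Y_i)}\right\}.\tag{1}$$
Ascending order statistics are denoted by $Z_{1,n}\le\dots\le Z_{n,n}$, and likewise for other samples. For an integer $m=m_n<n$, put $Q_n(t):=Z_{n-\lfloor mt\rfloor,n}$. The estimator is
$$T_K(Q_n):=\int_0^1\log\frac{Q_n(t)}{Q_n(1)}\,d(tK(t)),$$
where the kernel satisfies the requirements of Goegebeur & Guillou (2013).

**Condition $\mathcal K$:** *The function $K$ has the following properties:*

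(i) *it has a continuous derivative on $(0,1)$;*

(ii) $\int_0^1(-\log t)\,d(tK(t))=1$;

(iii) *for some $M>0$, $0\le r<1/2$ and $p<1$, the bounds $|K(t)|\le Mt^{-r}$ and $|K'(t)|\le Mt^{-p-r}$ hold on $(0,1)$.*

By (iii) the limit $K(1):=K(1-)$ exists. On the joint tail we impose the following.

**Condition $\mathcal D$:** *The margins are continuous, $q$ is positive on $(0,1]$, and there are $\eta\in(0,1)$, $\tau>0$ and a function $q_1$, tending to zero at zero, such that*
$$\lim_{t\downarrow0}\frac1{q_1(t)}\left(\frac{q(tx)}{q(t)}-x^{1/\eta}\right)=x^{1/\eta}\,\frac{x^\tau-1}{\tau},\qquad x>0.$$

This is the case $x=y$ of the bivariate Condition $\mathcal{SO}$ of Goegebeur & Guillou, with their standing restrictions $\eta<1$ and $\tau>0$. We do not need their assumptions off the diagonal, the uniformity of the convergence, or the differentiability of the limit function. Throughout, $t_n:=q^{-1}(m/n)$. Since $q$ is continuous, $q(t_n)=m/n$.

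**Theorem 1** *Assume Conditions $\mathcal K$ and $\mathcal D$, and define $Z_i$ by (1). Let $m\to\infty$, $m/n\to0$ and $\sqrt m\,q_1(t_n)\to\lambda\in\mathbb R$. Then, with $W$ a standard Brownian motion,*
$$\sqrt m\,(T_K(Q_n)-\eta)\xrightarrow{d}\eta\int_0^1t^{-1}W(t)\,d(tK(t))-\eta W(1)K(1)+\lambda\,\mathcal{AB}(K).$$
*The limit law is $\mathcal N(\lambda\mathcal{AB}(K),\mathcal{AV}(K))$, where*
$$\mathcal{AB}(K):=\frac\eta\tau\int_0^1(t^{\eta\tau}-1)\,d(tK(t)),$$
$$\mathcal{AV}(K):=\eta^2\int_0^1\!\!\int_0^1\frac{\min\{s,t\}}{st}\,d(tK(t))\,d(sK(s))-\eta^2K^2(1)=\eta^2\int_0^1K^2(t)\,dt.$$

## 3 The additional bias under unit Fréchet margins

### 3.1 The correct centring

Let $Q_n^F$ be defined like $Q_n$, but from
$$Z_i^F:=\min\left\{\frac{-1}{\log(R(X_i)/(n+1))},\ \frac{-1}{\log(R(Y_i)/(n+1))}\right\}.$$
Put $\phi(u):=\log\{-u^{-1}\log(1-u)\}=u/2+O(u^2)$ and
$$\beta_n:=\int_0^1\{\phi(t_n)-\phi(t_nt^\eta)\}\,d(tK(t))=\frac{\eta\,t_n}2\int_0^1t^\eta K(t)\,dt+O(t_n^2).\tag{2}$$
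The last expression follows by expanding $\phi$ and integrating by parts.

**Theorem 2** *Under the assumptions of Theorem 1,*
$$T_K(Q_n^F)=T_K(Q_n)+\beta_n+o_{\mathbb P}(m^{-1/2}).$$
*Hence $\sqrt m\,(T_K(Q_n^F)-\eta-\beta_n)$ has the limit in Theorem 1. The term $\beta_n$ can be omitted if and only if $\sqrt m\,\beta_n\to0$. This holds whenever $\sqrt m\,t_n\to0$, and in particular whenever $\tau<1$.*

### 3.2 An example

For the Farlie Gumbel Morgenstern copula $C(u,v)=uv[1+(1-u)(1-v)]$ we have
$$\mathbb P(1-F_X(X)<tx,\ 1-F_Y(Y)<ty)=t^2xy\,[2-t(x+y)+t^2xy].$$
It satisfies all the assumptions of Goegebeur & Guillou (2013, Section 4.1), with $\eta=1/2$, $\tau=1$ and $q_1(t)=-t$.

Take $K=1$ and $m=\lfloor\sqrt{2n}\rfloor$. Since $q(t)\sim2t^2$, we get $\sqrt m\,t_n\to1$ and $\lambda=-1$. Also $\mathcal{AB}(K)=-1/6$, and $\sqrt m\,\beta_n\to1/6$ by (2). With centring at $\eta$, the limit is therefore $\mathcal N(1/6,1/4)$ for Pareto margins and $\mathcal N(1/3,1/4)$ for Fréchet margins. This agrees with the larger bias under Fréchet margins that Goegebeur & Guillou saw in simulations, an effect addressed by the shift of Israelsson *et al.* (2021).

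## 4 Conclusion

Under Conditions $\mathcal K$ and $\mathcal D$, the estimator splits exactly into a weighted mean of independent exponential variables, a bias term and a rank error. The first two are handled by the central limit theorem and by basic regular variation. The third is negligible for a simple reason: the $j$th largest $Z_i$ is determined by a marginal rank of order $j(n/j)^{1-\eta}$, counted from the top, and this is much larger than $j$. The argument uses both $\eta<1$ and $\tau>0$. Like the theorem of Goegebeur & Guillou, it does not cover $\eta=1$ or $\tau=0$, for which we refer to Draisma *et al.* (2004).

## Appendix: Proofs

A relation $x_j=O_{\mathbb P}(a_j)$ is always uniform in the index: it means that $\max_j|x_j|/a_j$ is bounded in probability as $n\to\infty$.

### A.1 Classical results

Besides Lyapunov's central limit theorem and the law of the iterated logarithm for i.i.d. sums, we use three univariate textbook facts.

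**(F1)** Let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$. Then $(U_{k,n})_{k\le n}$ is distributed as $(\Gamma_k/\Gamma_{n+1})_{k\le n}$, where the $\Gamma_k$ are the partial sums of i.i.d. standard exponential variables. The variables $j\log(U_{j+1,n}/U_{j,n})$, $1\le j<n$, are i.i.d. standard exponential (Rényi, 1953; Reiss, 1989, Section 1.6).

**(F2)** Let $f$ be measurable, $a$ positive and $\tau>0$. Suppose that $(f(tx)-f(t))/a(t)\to(x^\tau-1)/\tau$ as $t\downarrow0$, for all $x>0$. Then $f(0+)$ exists and is finite, $f(t)-f(0+)\sim a(t)/\tau$, and $f-f(0+)$ is regularly varying at zero with index $\tau$ (de Haan & Ferreira, 2006, Theorem B.2.2, applied to $-f(1/t)$).

**(F3)** If $g$ is regularly varying at zero with index $\tau>0$, then $g(tx)/g(t)\to x^\tau$ uniformly in $0<x\le2$, and $g(t)=t^{\tau+o(1)}$, as $t\downarrow0$ (Bingham *et al.*, 1987, Theorem 1.5.2 and Proposition 1.3.6).

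### A.2 Two lemmas

Put $U_i:=1-F_X(X_i)$ and $V_i:=1-F_Y(Y_i)$. Each of these two samples is i.i.d. uniform and almost surely has no ties. Let $S_i:=\max\{U_i,V_i\}$, and let $N_i$ be the larger of the rank of $U_i$ and the rank of $V_i$ in their respective samples. Then (1) reads $Z_i=(n+1)/N_i$.

**Lemma 1** *For $1\le j\le n$ and $k=N_{j,n}$,*
$$\min\{U_{k,n},V_{k,n}\}\le S_{j,n}\le\max\{U_{k,n},V_{k,n}\}.$$

*Proof.* For each $i$ we have $U_i\le U_{N_i,n}$ and $V_i\le V_{N_i,n}$, with at least one equality. Hence
$$\min\{U_{N_i,n},V_{N_i,n}\}\le S_i\le\max\{U_{N_i,n},V_{N_i,n}\}.$$
Take the $j$th smallest value over $i$ of each of the three terms. This preserves the inequalities, and both bounds are nondecreasing functions of $N_i$. $\square$

**Lemma 2** *For an i.i.d. uniform sample and $0<b<1/2$,*
$$\log\frac{(n+1)U_{k,n}}k=O_{\mathbb P}(k^{-b}),\qquad1\le k\le n.$$

*Proof.* By the law of the iterated logarithm, $D:=\sup_{k\ge1}k^b|\log(\Gamma_k/k)|$ is almost surely finite. By (F1), the variables in question are jointly distributed as $\log(\Gamma_k/k)-\log(\Gamma_{n+1}/(n+1))$, whose absolute value is at most $2Dk^{-b}$. $\square$

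### A.3 Proof of Theorem 1

From now on $j$ ranges over $1,\dots,m+1$, and $b\in(0,1/2)$ is arbitrary until specified. Increasing $r$ if necessary, assume $0<r<1/2$.

**The kernel.** Let $G(t):=tK(t)$. Then $G(0+)=0$ and $|G'(t)|\le2Mt^{-r}$. For a vector $(x_j)$ define
$$L(x_j):=\int_0^1(x_{\lfloor mt\rfloor+1}-x_{m+1})\,dG(t)=\frac1m\sum_{j=1}^mK(j/m)\,j\,(x_j-x_{j+1}),\tag{3}$$
where the equality is summation by parts. The map $L$ is linear and vanishes on constant vectors, and $T_K(Q_n)=L(\log Z_{n-j+1,n})$. Since $\lfloor mt\rfloor+1\ge mt$ and $\int_0^1t^{-b-r}dt<\infty$,
$$|L(x_j)|\le\text{const}\cdot m^{-b}\max_j j^b|x_j|.\tag{4}$$

**The tail.** For $f(t):=\log(t^{-1/\eta}q(t))$, Condition $\mathcal D$ gives
$$\frac{f(tx)-f(t)}{q_1(t)}\to\frac{x^\tau-1}{\tau}.$$
Near zero, the continuous function $f(2t)-f(t)$ is therefore nonzero and has the sign of $q_1(t)$, so this sign is constant. Applying (F2) to $f$ or $-f$, we obtain a constant $A>0$ with
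$$q(t)=A\,t^{1/\eta}e^{h(t)},\qquad h(t)\sim q_1(t)/\tau\quad(t\downarrow0),\tag{5}$$
where $|h|$ is regularly varying with index $\tau$. The function $h$ is continuous on $(0,1]$ and tends to zero at zero, so it is bounded.

We have $t_n\to0$ and $\sqrt m\,h(t_n)\to\lambda/\tau$. By (F3), eventually $t_n^{2\tau}\le|h(t_n)|=O(m^{-1/2})$. As $m/n=q(t_n)=O(t_n^{1/\eta})$ and $\eta<1$, there is a $\delta>0$ such that
$$t_n=O(m^{-\delta}),\qquad(m/n)^{1-\eta}=O(m^{-\delta}).\tag{6}$$

**The decomposition.** The $S_i$ are i.i.d. with continuous distribution function $q$. Thus the $\xi_i:=q(S_i)$ are i.i.d. uniform, and $\xi_{j,n}=q(S_{j,n})$. Define the rank error $\rho_j:=\log\{(n+1)S_{j,n}/N_{j,n}\}$. By (5),
$$\log Z_{n-j+1,n}=\log\frac{n+1}{N_{j,n}}=\rho_j+\eta\,h(S_{j,n})-\eta\log\xi_{j,n}+\eta\log A.\tag{7}$$
Applying $L$ gives
$$T_K(Q_n)=L(\rho_j)+\eta\,L(h(S_{j,n}))+\frac\eta m\sum_{j=1}^mK(j/m)E_j,\tag{8}$$
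where the $E_j:=j\log(\xi_{j+1,n}/\xi_{j,n})$ are i.i.d. standard exponential by (F1). We take the three terms in turn.

**Step 1: the rank error.** Lemma 1, together with Lemma 2 for each margin, gives
$$\rho_j=O_{\mathbb P}(N_{j,n}^{-b}).$$
In particular $\rho_j=O_{\mathbb P}(1)$. Since $h$ is bounded, Lemma 2 for the $\xi_i$ shows that the right-hand side of (7) is $\eta\log(n/j)+O_{\mathbb P}(1)$. Hence, by (6),
$$1/N_{j,n}=O_{\mathbb P}\big(j^{-1}(j/n)^{1-\eta}\big)=O_{\mathbb P}(j^{-1}m^{-\delta}),\qquad\text{so that}\qquad\rho_j=O_{\mathbb P}(j^{-b}m^{-b\delta}).\tag{9}$$
By (4), $L(\rho_j)=O_{\mathbb P}(m^{-b(1+\delta)})$. Taking $b$ close enough to $1/2$ yields $\sqrt m\,L(\rho_j)\xrightarrow{\mathbb P}0$.

**Step 2: the bias.** Evaluating (5) at $S_{j,n}$ and at $t_n$ gives
$$\frac{S_{j,n}}{t_n}=\left(\frac{n\xi_{j,n}}m\right)^{\eta}e^{\eta\{h(t_n)-h(S_{j,n})\}}.\tag{10}$$
By Lemma 2, $n\xi_{j,n}/m=j/m+O_{\mathbb P}(m^{-b})$. In particular $\xi_{m+1,n}$, and with it $S_{m+1,n}$, tends to zero in probability, so the exponential factor tends to one uniformly in $j$. Consequently, in probability and uniformly in $t\in[0,1]$,
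$$\frac{S_{\lfloor mt\rfloor+1,n}}{t_n}\to t^\eta,\qquad\text{and by (F3)}\qquad\frac{h(S_{\lfloor mt\rfloor+1,n})}{h(t_n)}\to t^{\eta\tau}.\tag{11}$$
Since $G'$ is integrable and $\sqrt m\,h(t_n)\to\lambda/\tau$, the integral form of (3) gives
$$\sqrt m\,\eta\,L(h(S_{j,n}))\xrightarrow{\mathbb P}\lambda\,\mathcal{AB}(K).$$

**Step 3: the independent sum.** Integration by parts turns Condition $\mathcal K$(ii) into $\int_0^1K(t)\,dt=1$. Using $|K'(t)|\le Mt^{-1-r}$, we get
$$\left|\frac1m\sum_{j=1}^mK(j/m)-1\right|\le2M\int_0^{1/m}t^{-r}dt+\frac1m\int_{1/m}^1|K'(t)|\,dt=O(m^{r-1})=o(m^{-1/2}).$$
As $K^2(\lceil mt\rceil/m)\le M^2t^{-2r}$, dominated convergence gives $m^{-1}\sum_{j\le m}K^2(j/m)\to\int_0^1K^2(t)\,dt>0$. Moreover, $\max_{j\le m}|K(j/m)|\le Mm^r=o(\sqrt m)$. Lyapunov's theorem therefore yields
$$\sqrt m\left(\frac1m\sum_{j=1}^mK(j/m)E_j-1\right)\xrightarrow{d}\mathcal N\left(0,\int_0^1K^2(t)\,dt\right).$$
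By (8) and Slutsky's lemma, $\sqrt m\,(T_K(Q_n)-\eta)$ converges in distribution to $\mathcal N(\lambda\mathcal{AB}(K),\eta^2\int_0^1K^2(t)\,dt)$.

**The form of the limit.** By symmetry,
$$I:=\int_0^1\!\!\int_0^1\frac{\min\{s,t\}}{st}\,dG(s)\,dG(t)=2\int_0^1K\,dG=\int_0^1\{K^2+(tK^2)'\}\,dt=\int_0^1K^2\,dt+K^2(1).$$
All these integrals converge absolutely because $r<1/2$. This proves that the two expressions for $\mathcal{AV}(K)$ agree.

Finally, $\int_0^1t^{-1}W(t)\,dG(t)$ exists because $\int_0^1t^{-1/2-r}dt<\infty$. It is jointly normal with $W(1)$, with mean zero, variance $I$ and covariance $\int_0^1dG=K(1)$. The Brownian expression in the theorem is thus normal with mean $\lambda\mathcal{AB}(K)$ and variance $\eta^2(I-K^2(1))=\mathcal{AV}(K)$. $\square$

### A.4 Proof of Theorem 2

Put $\hat S_j:=N_{j,n}/(n+1)=S_{j,n}e^{-\rho_j}$. Then $Z^F_{n-j+1,n}=-1/\log(1-\hat S_j)$, so
$$T_K(Q_n^F)=T_K(Q_n)-L(\phi(\hat S_j)).$$
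By (11), the exponent in (10) is $O_{\mathbb P}(m^{-1/2})$. Hence (9), (10) and Lemma 2 give
$$\hat S_j=t_n(j/m)^\eta\{1+O_{\mathbb P}(j^{-b})\}.$$
For $j=\lfloor mt\rfloor+1$ we have $0\le(j/m)^\eta-t^\eta\le2\{1-(1-1/j)^\eta\}\le2/j$. Therefore, uniformly in $0<t\le1$,
$$\hat S_{\lfloor mt\rfloor+1}-t_nt^\eta=O_{\mathbb P}\big(t_n(mt)^{-b}\big).$$
The function $\phi$ is Lipschitz on $(0,1/2]$, and this interval contains $t_n$ and all the $\hat S_j$ with probability tending to one. Integrating as in (4) and using (6), we obtain
$$L(\phi(\hat S_j))+\beta_n=O_{\mathbb P}(t_nm^{-b})=O_{\mathbb P}(m^{-b-\delta}).$$
This is $o_{\mathbb P}(m^{-1/2})$ for $b$ close enough to $1/2$, which proves the expansion. The limit law now follows from Theorem 1.

Adding a deterministic sequence to a weakly convergent one leaves the limit unchanged if and only if that sequence tends to zero. This gives the criterion $\sqrt m\,\beta_n\to0$, and by (2) it is met when $\sqrt m\,t_n\to0$. If $\tau<1$, then (F3) gives $t_n=o(|h(t_n)|)=o(m^{-1/2})$. $\square$
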